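\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\setlist[enumerate]{label=(\roman*),itemsep=2pt,topsep=2pt}

\title{Bayes-assisted Confidence Regions with Unknown Variance:\\ Sharp Limits to Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Gaussian mean with known variance, Cortinovis and Caron showed that Frequentist, Assisted by Bayes (FAB) confidence regions are uniformly bounded under regular exponential or power-law tails, and revert to the classical interval in the power-law case, whatever the exponent. We determine how much of this survives when the variance is estimated on $\nu$ degrees of freedom. We study the region with exact coverage that minimizes expected volume in units of the standard deviation. For general joint priors, a bound on the influence of the prior guarantees a bounded region if and only if it lies below an explicit critical value. For symmetric priors on the standardized mean, with the scale treated invariantly, the region reverts to the $t$-interval at all levels if and only if the influence vanishes and the prior moment of order $\nu+1$ is infinite. For power-law tails, the exponent must therefore be at most $\nu+2$. Under the Laplace prior, the volume grows linearly in the observation at every level. For exponents strictly between $\nu+2$ and $\nu+3$, it grows linearly at high confidence levels even though the focal point reverts to the maximum likelihood estimate. When the moment is finite, we also find the exact asymptotic cost, over all procedures with exact coverage, of imposing a bound on the volume.
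\end{abstract}

\section{Introduction}

Studies that report many effects often have few replicates for each of them. Prior information is especially useful in this situation, but the noise level must be estimated from a handful of residuals. A confidence region that uses a prior should then account for the uncertainty in the variance, and remain informative when the prior is wrong.

The FAB approach \citep{Pratt1961,Pratt1963,Yu2018} selects, among all procedures with exact frequentist coverage, the one with the smallest prior expected volume. \citet{CC2024} studied the robustness of these FAB confidence regions (FAB-CRs) for $Y\sim\mathcal N(\theta,\sigma^2)$ with $\sigma$ known. Suppose that the marginal likelihood of $Y/\sigma$ satisfies
\begin{equation}
 f(z)\sim\gamma|z|^{-\delta}e^{-\kappa|z|}\quad\text{as }|z|\to\infty,\qquad \gamma>0,\quad\delta,\kappa\ge0,
 \label{eq:tails}
\end{equation}
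together with a monotonicity condition. Their Theorem~3.2 and Corollary~3.1 show that the FAB-CR is uniformly bounded, and that it reverts to the $z$-interval when $\kappa=0$, for every $\delta$. The region follows its \emph{focal point}, the estimator that it contains at all levels: in this class, bounded influence on the focal point goes with a bounded region, and vanishing influence with reversion. They leave unknown variance as an open direction.

We show that these results extend to unknown variance only up to sharp thresholds, which depend on the number $\nu$ of residual degrees of freedom. Throughout, the loss is volume divided by $\sigma$, and boundedness is relative to the length of the $t$-interval.
\begin{enumerate}
 \item \textbf{A critical influence.} For any joint prior on $(\theta,\sigma)$, the level $1-\alpha$ FAB-CR is uniformly bounded if the supremum of the distance from the focal point to $y$, in estimated standard errors, is less than $(\nu+t_{\nu,1-\alpha}^2)^{1/2}-t_{\nu,1-\alpha}$. A proper prior shows that the conclusion fails at this value.
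 \item \textbf{A critical moment.} For symmetric priors on $\theta/\sigma$, with the scale treated invariantly, reversion at all levels is equivalent to vanishing influence together with an infinite moment of order $\nu+1$. Within \eqref{eq:tails}, this means $\kappa=0$ and $\delta\le\nu+2$. A finite moment forces linear growth of the volume for small $\alpha$, even when the influence vanishes.
 \item \textbf{A lower bound for all procedures.} When that moment is finite, the best procedure with exact coverage and volume at most $K$ times the residual norm has excess risk $(\Lambda_\alpha+o(1))K^{-\nu}$. The constant $\Lambda_\alpha$ is explicit, and positive for small $\alpha$.
\end{enumerate}

The closest work on unknown variance optimizes over restricted families. The FAB $t$-intervals of \citet{Yu2018} and \citet{Hoff2019} split the error between the two tails of the $t$-statistic through a spending function of the tested value. \citet{McCormack2022} optimize over scale-invariant tests. \citet{Farchione2008} use the same scaled loss as we do, but optimize numerically over spline intervals on which reversion is imposed. \citet{Brown1995} give the unbounded interval associated with a point prior. Our starting point, conditioning on a complete sufficient statistic, is classical \citep[Chapter~4]{Lehmann2005} and was used for FAB prediction by \citet{Hoff2023}. It is also well known that prior tails compete with the degrees of freedom in Bayesian inference. This underlies the information consistency of Bayes factors \citep{Jeffreys1961,Mulder2017,Gronau2020} and the theory of conflict resolution \citep{OHagan2012,Gagnon2023}. Those results concern Bayes factors and posteriors. To our knowledge, the thresholds and lower bounds for confidence regions given here are new.

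Section~\ref{sec:framework} constructs the FAB-CR. Sections~\ref{sec:influence}, \ref{sec:shrinkage} and~\ref{sec:cost} state the three results in turn, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Supplementary Material, whose sections carry the prefix `S'.

\section{FAB framework with unknown variance}
\label{sec:framework}

Let $Y\sim\mathcal N(\theta,\sigma^2)$ and $S^2\sim\sigma^2\chi^2_\nu$ be independent, where $\nu\ge1$ is a fixed integer. In linear regression, $Y$ is a rescaled coefficient estimate and $S^2$ is the residual sum of squares. The observation $x=(y,s)$ lies in $\HH=\R\times(0,\infty)$, and the estimated standard error is $s/\sqrt\nu$. With $\phi$ the standard normal density, $X=(Y,S)$ has density
\[
 f_{\theta,\sigma}(x)=\sigma^{-\nu-1}\phi\big(\rho_\theta(x)/\sigma\big),\qquad \rho_\theta(x)=\sqrt{(y-\theta)^2+s^2},
\]
with respect to $\lambda(dx)=c_\nu s^{\nu-1}dy\,ds$, where $c_\nu=2^{1-\nu/2}/\Gamma(\nu/2)$. For $\alpha\in(0,1)$, a procedure $C$ is \emph{exact} if $\Pr_{\theta,\sigma}(\theta\in C(X))=1-\alpha$ for all $(\theta,\sigma)$.

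Under a joint prior $\Pi$ on $(\theta,\sigma)$, Fubini's theorem expresses the Bayes risk as
\begin{equation}
 \int\E_{\theta,\sigma}\Big[\frac{\vol(C(X))}{\sigma}\Big]d\Pi=\int_\R\int_{\{x:\,\theta\in C(x)\}}F\,d\lambda\,d\theta,
 \qquad F(x)=\int\sigma^{-1}f_{\theta,\sigma}(x)\,d\Pi.
 \label{eq:bayesrisk}
\end{equation}

\begin{assumption}\label{ass:joint}
 $\Pi$ is a positive measure that is not concentrated on a single value of $\theta$, and $0<F<\infty$ on $\HH$.
\end{assumption}

When $\theta$ is given, $\rho_\theta(X)$ is complete and sufficient for $\sigma$. Its level sets are the \emph{arcs}
\[
 x_{\theta,\rho}(\varphi)=(\theta+\rho\cos\varphi,\ \rho\sin\varphi),\qquad 0<\varphi<\pi.
\]
The angle $\omega$ of $X$ is independent of the radius and has density proportional to $\sin^{\nu-1}\varphi$, so that $\sqrt\nu\cot\omega$ has Student's $t_\nu$ distribution. We define the $p$-value function and the FAB-CR by
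\begin{equation}
 p_x(\theta)=\Pr\big\{F(x_{\theta,\rho_\theta(x)}(\omega))\ge F(x)\big\},\qquad C_\alpha(x)=\{\theta: p_x(\theta)\ge\alpha\}.
 \label{eq:fab}
\end{equation}
The next proposition adapts the convexity argument of \citet[Theorems~3.1 and~5.1]{CC2024} to these arcs.

\begin{proposition}\label{prop:basic}
 Let Assumption~\ref{ass:joint} hold.
 \begin{enumerate}
  \item $F(x_{\theta,\rho}(\omega))$ has a unique upper $\alpha$-quantile $k_\alpha(\theta,\rho)$, which is jointly continuous in $(\alpha,\theta,\rho)$. Moreover, $\theta\in C_\alpha(x)$ if and only if $F(x)\le k_\alpha(\theta,\rho_\theta(x))$.
  \item $C_\alpha$ is exact. For every $\theta$, it minimizes the inner integral in \eqref{eq:bayesrisk} among exact procedures.
  \item The intersection $\bigcap_\alpha C_\alpha(x)$ consists of the single focal point
  \[
   \widehat\theta(x)=\frac{\int\theta\,\sigma^{-3}f_{\theta,\sigma}(x)\,d\Pi}{\int\sigma^{-3}f_{\theta,\sigma}(x)\,d\Pi}.
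  \]
  If $\alpha\le1/2$, then $C_\alpha(x)$ contains the segment between $\widehat\theta(x)$ and $y$.
 \end{enumerate}
\end{proposition}

\paragraph{Robustness criteria.} The \emph{influence} of the prior is
\begin{equation}
 I(x)=\frac{y-\widehat\theta(x)}{s}=\frac{\partial_yF(x)}{\partial_sF(x)}.
 \label{eq:influence}
\end{equation}
We call $C_\alpha$ \emph{uniformly bounded} if $\sup_x\vol(C_\alpha(x))/s<\infty$. We say that it \emph{reverts} to the $t$-interval if, in Hausdorff distance,
\[
 \frac{C_\alpha(x)-y}{s/\sqrt\nu}\longrightarrow[-t_{\nu,1-\alpha/2},\,t_{\nu,1-\alpha/2}]\qquad\text{as }|y|/s\to\infty.
\]

\paragraph{Notation.} We write $t_{\nu,p}$ for the $p$-quantile of $t_\nu$, $\Phi$ for the standard normal CDF, and $|x|$ for the Euclidean norm. We set $m=\nu+2$. The CDF of $\omega$ is $G:\R\to[0,1]$, and it satisfies $G(\pi-\varphi)=1-G(\varphi)$.

\section{General priors with bounded influence}
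\label{sec:influence}

Define
\[
 \eta_\alpha=\tan\frac{G^{-1}(\alpha)}2=\frac{\sqrt{\nu+t_{\nu,1-\alpha}^2}-t_{\nu,1-\alpha}}{\sqrt\nu}.
\]
For $\beta\in[0,\pi/2)$, the inequality $\tan\beta<\eta_\alpha$ is equivalent to $G(2\beta)<\alpha$. When it holds, let $\varphi_1\in(0,\pi/2-\beta)$ solve $G(\varphi_1)+G(\varphi_1+2\beta)=\alpha$, and put
\begin{equation}
 J_{\alpha,\beta}=[-\cot\varphi_1,\ \cot(\varphi_1+2\beta)].
 \label{eq:J}
\end{equation}
The $t$-interval is $y+sJ_{\alpha,0}$.

\begin{theorem}\label{thm:critical}
 Fix $\alpha\in(0,1)$.
 \begin{enumerate}
  \item If Assumption~\ref{ass:joint} holds and $\sup_\HH|I|\le\tan\beta<\eta_\alpha$, then $C_\alpha(x)\subseteq[y-s\cot\varphi_1,\,y+s\cot\varphi_1]$ for all $x$.
  \item Let $\eta\ge\eta_\alpha$. Let $\theta$ and $\sigma$ be independent under $\Pi$, with $\theta$ having density $\frac\eta2e^{-\eta|\theta|}$ and $(1+\eta^2)\sigma^2\sim\chi^2_{\nu+2}$. Then $\sup_\HH|I|\le\eta$, but $\vol(C_\alpha(y,s))\to\infty$ as $|y|\to\infty$, for every $s>0$.
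 \end{enumerate}
\end{theorem}

At the $95\%$ level, the critical influence $\sqrt\nu\,\eta_\alpha$ is about $0.79$ standard errors for $\nu=4$, and $1.83$ for $\nu=10$. It diverges as $\nu\to\infty$, in agreement with the absence of any restriction on $\kappa$ when the variance is known.

\section{Shrinkage priors on the standardized mean}
\label{sec:shrinkage}

The shrinkage priors of \citet[Section~4]{CC2024} are symmetric and have $\sigma$ as their scale. They are therefore priors $P$ on $\mu=\theta/\sigma$, and keep their meaning when $\sigma$ is unknown.

\begin{assumption}\label{ass:scale}
 $P$ is a symmetric positive measure on $\R$, not concentrated at $0$, such that $f(z)=\int\phi(z-\mu)P(d\mu)$ is bounded. The joint prior $\Pi$ is the image of $P(d\mu)\,d\sigma/\sigma$ under $\theta=\sigma\mu$.
\end{assumption}

Boundedness of $f$ is automatic when $P$ is proper or \eqref{eq:tails} holds. Assumption~\ref{ass:scale} implies Assumption~\ref{ass:joint}, with
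\begin{equation}
 F(y,s)=\int_0^\infty r^{\nu+1}f(ry)\,e^{-r^2s^2/2}\,dr.
 \label{eq:F}
\end{equation}
The FAB-CR is then scale equivariant, so limits as $|y|/s\to\infty$ may be read as limits in $y$ for fixed $s$. The measure $d\sigma/\sigma$ arises on its own if one uses no prior for $\sigma$ and takes the worst case instead.

\begin{proposition}\label{prop:minimax}
 Let Assumption~\ref{ass:scale} hold with $P$ a probability measure. Among all exact procedures, randomized or not, $C_\alpha$ minimizes
 \begin{equation}
  R(C)=\sup_{\sigma>0}\int\E_{\sigma\mu,\sigma}\Big[\frac{\vol(C(X))}\sigma\Big]P(d\mu).
  \label{eq:R}
 \end{equation}
\end{proposition}

\subsection{Characterization of reversion}

Write $\iota(t)=I(t,1)$, so that $I(y,s)=\iota(y/s)$. The function $\iota$ is odd. No tail regularity is assumed in the next two theorems.

\begin{theorem}\label{thm:revert}
 Under Assumption~\ref{ass:scale}, $C_\alpha$ reverts to the $t$-interval for every $\alpha\in(0,1)$ if and only if
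 \[
  \int|\mu|^{\nu+1}P(d\mu)=\infty\qquad\text{and}\qquad\lim_{t\to\infty}\iota(t)=0.
 \]
 In that case $C_\alpha$ is uniformly bounded for every $\alpha$.
\end{theorem}

\subsection{Priors with a finite moment}

The moment in Theorem~\ref{thm:revert} is finite exactly when $M=\int_0^\infty z^{\nu+1}f(z)\,dz$ is finite. In that case, define
\[
 p_\infty(v)=\Pr\big\{F(x_{v,|1-v|}(\omega))\ge M\big\}\quad(v\ne1),\qquad \alpha_*=\sup_{v\ne1}p_\infty(v).
\]

\begin{theorem}\label{thm:growth}
 Let Assumption~\ref{ass:scale} hold with $\int|\mu|^{\nu+1}P(d\mu)<\infty$.
 \begin{enumerate}
  \item As $|y|/s\to\infty$, $p_x(vy)\to p_\infty(v)$ locally uniformly in $v\ne1$. The limit is continuous, and it is positive exactly on $(0,1)$. Hence $\alpha_*>0$, and for every $\alpha<\alpha_*$,
  \[
   0<\vol\{p_\infty>\alpha\}\le\liminf_{|y|/s\to\infty}\frac{\vol(C_\alpha(x))}{|y|}\le\limsup_{|y|/s\to\infty}\frac{\vol(C_\alpha(x))}{|y|}\le\vol\{p_\infty\ge\alpha\}.
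  \]
  \item If $\iota(t)\to\infty$, then $\alpha_*=1$. The condition $\int|\mu|^{\nu+2}P(d\mu)<\infty$ implies $\iota(t)\to\infty$.
  \item If $\iota(t)\to\tan\beta$ with $\beta\in[0,\pi/2)$, then $G(2\beta)\le\alpha_*<1$. For every $\alpha>\alpha_*$, $C_\alpha$ is uniformly bounded and $(C_\alpha(x)-y)/s\to J_{\alpha,\beta}$ in Hausdorff distance as $y/s\to+\infty$.
 \end{enumerate}
\end{theorem}

By part~(i), the $p$-value of a hypothesis such as $\theta=y/2$ stays away from zero while its $t$-statistic diverges. Replacing $d\sigma/\sigma$ by a proper prior does not restore boundedness.

\begin{proposition}\label{prop:hyper}
 Let $P$ be as in Theorem~\ref{thm:growth}, and replace $d\sigma/\sigma$ in Assumption~\ref{ass:scale} by any probability measure $Q$ on $(0,\infty)$. For all sufficiently small $\alpha$, the resulting FAB-CR is not uniformly bounded.
\end{proposition}

\subsection{Tail regimes and examples}

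\begin{corollary}\label{cor:table}
 Under Assumption~\ref{ass:scale} and the tail condition \eqref{eq:tails}, the influence and the FAB-CR behave as stated in Table~\ref{tab:regimes}.
\end{corollary}

\begin{table}[ht]
 \centering\small
 \caption{Regimes under \eqref{eq:tails} with unknown variance. Linear growth means that $\vol(C_\alpha(x))/|y|$ stays between two positive constants as $|y|/s\to\infty$. The shifted limit is \eqref{eq:J} with $\tan\beta=\lim\iota$.}
 \label{tab:regimes}
 \begin{tabular}{@{}llll@{}}
  \toprule
  \textbf{Tails} & $\lim_{t\to\infty}\iota(t)$ & $\alpha_*$ & \textbf{FAB-CR}\\
  \midrule
  $\kappa=0$, $\delta\le\nu+2$ & $0$ & -- & Reverts for all $\alpha$\\
  $\kappa=0$, $\nu+2<\delta<\nu+3$ & $0$ & in $(0,1)$ & Linear growth for $\alpha<\alpha_*$; reverts for $\alpha>\alpha_*$\\
  $\kappa=0$, $\delta=\nu+3$ & $\sqrt{2/\pi}\,mM/\gamma$ & in $(0,1)$ & Linear growth for $\alpha<\alpha_*$; shifted limit for $\alpha>\alpha_*$\\
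  $\kappa>0$ or $\delta>\nu+3$ & $\infty$ & $1$ & Linear growth for all $\alpha$\\
  \bottomrule
 \end{tabular}
\end{table}

The beta prime mixtures of \citet[Section~4.1]{CC2024} take $\mu\mid\tau^2\sim\mathcal N(0,\tau^2)$ and $\tau^2\sim\mathrm{BP}(a,b)$, that is, $1/(1+\tau^2)\sim\mathrm{Beta}(a,b)$. By their Proposition~4.2, \eqref{eq:tails} holds with $\kappa=0$ and $\delta=2a+1$. The FAB-CR is therefore uniformly bounded at all levels if and only if
\[
 a\le(\nu+1)/2.
\]
The horseshoe prior of \citet{Carvalho2010}, for which $a=b=1/2$, meets this condition for every $\nu\ge1$. The next two examples show what happens beyond the first row of the table.

\begin{example}[Vanishing influence with an unbounded region]\label{ex:bp}
 Take $\nu=2$, as for a sample of size three, and the $\mathrm{BP}(7/4,1/2)$ mixture. For fixed $s$, $\widehat\theta(y,s)-y\to0$ as $y\to\infty$. Nevertheless $\alpha_*\ge\sqrt{5/21}>0.48$, and the $95\%$ FAB-CR contains the whole interval $[y/6,5y/6]$ for all large $y$.
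\end{example}

\begin{example}[Laplace prior]\label{ex:laplace}
 Let $P$ have density $\frac\kappa2e^{-\kappa|\mu|}$. This is the bounded-influence prior of \citet[Section~4.2]{CC2024}. For all $\alpha\le1/2$ and all data with $y\ne0$,
 \[
  \vol(C_\alpha(y,s))\ \ge\ |y-\widehat\theta(y,s)|\ \ge\ \frac{\kappa^2}{\kappa^2+\nu+3}\,|y|-\frac{s^2}{|y|}.
 \]
\end{example}

\section{The cost of a uniform bound}
\label{sec:cost}

One may keep the prior and impose boundedness as a constraint, in the spirit of the restricted Bayes rules of \citet{Hodges1952}. Let $R_\alpha(K)$ be the infimum of \eqref{eq:R} over all exact procedures with $\vol(C(x))\le Ks$ for every $x$. These procedures may be randomized, and need not be equivariant or return intervals. Let $R_\alpha^{\ge}(K)$ be the same infimum when coverage is only required to be at least $1-\alpha$.

\begin{theorem}\label{thm:cost}
 Let Assumption~\ref{ass:scale} hold with $P$ a probability measure and $\int|\mu|^{\nu+1}P(d\mu)<\infty$. Fix $\alpha\in(0,1)$.
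 \begin{enumerate}
  \item With $N(z)=\vol\{v\in(0,1):k_\alpha(v,1-v)>M+z\}$,
  \[
   \lim_{K\to\infty}K^\nu\big\{R_\alpha(K)-R(C_\alpha)\big\}=\Lambda_\alpha:=\frac{2c_\nu}{\nu(\nu+1)}\int_0^\infty N(z)^{\nu+1}dz.
  \]
  The constant $\Lambda_\alpha$ is finite, and it is positive if and only if $\alpha<\alpha_*$.
  \item If also $\int|\mu|^{\nu+2}P(d\mu)<\infty$, then $\liminf_{K\to\infty}K^\nu\{R^\ge_\alpha(K)-R^\ge_\alpha(\infty)\}>0$.
 \end{enumerate}
\end{theorem}

Under the Laplace prior with known variance, a sufficiently large bound costs nothing, because the optimal region is already bounded. With unknown variance, no bounded procedure is optimal at any level. By part~(ii), this remains true when conservative procedures are allowed.

\section{Discussion}
\label{sec:discussion}

The focal point and the region can behave differently because they use different information about $F$. By \eqref{eq:influence}, the focal point depends only on the slope, at the data, of the level curve of $F$. The region depends on the whole curve. When $M<\infty$, that curve meets the boundary $s=0$. Arcs that start near the meeting point can run for a fixed fraction of their length below the curve, however flat the curve is at that point. Their centers are then accepted when $\alpha$ is small.

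These effects matter mainly for small $\nu$. For example, the slope in the bound of Example~\ref{ex:laplace} is of order $1/\nu$. The results support the horseshoe default recommended by \citet{CC2024}. They do not concern the plug-in regions in that paper's data analysis, which are bounded under the Laplace and horseshoe priors but have only approximate coverage. We have not decided boundedness at the single level $\alpha=\alpha_*$, and we do not prove a matching upper bound in Theorem~\ref{thm:cost}(ii).

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\begin{center}\Large Supplementary Material\end{center}

A possibly randomized procedure is described by a jointly measurable function $\psi(x,\theta)\in[0,1]$, the probability of including $\theta$ after observing $x$. Its volume is $\vol(\psi(x))=\int\psi(x,\theta)\,d\theta$. In polar coordinates about $(\theta,0)$, $\lambda$ is a constant multiple of $\rho^\nu d\rho\,G(d\varphi)$.

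\section{Proof of Proposition~\ref{prop:basic}}

The function $F$ is a Laplace transform in $(y,y^2+s^2)$ that is finite on an open set. It is therefore smooth and may be differentiated under the integral. This gives $\partial_sF<0$ and the second equality in \eqref{eq:influence}. Along an arc, with $u=\cos\varphi$,
\begin{equation}
 F(x_{\theta,\rho}(\varphi))=\int\sigma^{-m}\phi(\rho/\sigma)\exp\Big\{\frac{u\rho(\theta'-\theta)}{\sigma^2}-\frac{(\theta'-\theta)^2}{2\sigma^2}\Big\}\Pi(d\theta',d\sigma).
 \label{eq:convex}
\end{equation}
By Assumption~\ref{ass:joint}, this is strictly convex in $u$.

(i) By strict convexity, the law of $F(x_{\theta,\rho}(\omega))$ has no atoms and its support is an interval. Its quantiles are thus unique. The law is weakly continuous in $(\theta,\rho)$, so the quantiles are jointly continuous. The equivalence follows from \eqref{eq:fab}.

(ii) By (i), $C_\alpha$ accepts with conditional probability $1-\alpha$ on each arc, so it is exact. For any $\psi$, let $\bar\alpha=\bar\alpha(\theta,\rho)$ be its conditional rejection probability on an arc. On that arc, put $\psi'=\mathbf 1\{F\le k_{\bar\alpha}\}$ if $0<\bar\alpha<1$, and $\psi'=1-\bar\alpha$ otherwise. The difference $\psi-\psi'$ has conditional mean zero, and $(\psi-\psi')(F-k_{\bar\alpha})\ge0$. Hence, for each $\theta$,
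\begin{equation}
 \int\psi F\,d\lambda=\int\psi'F\,d\lambda+\int|\psi-\psi'|\,|k_{\bar\alpha}-F|\,d\lambda,
 \label{eq:NP}
\end{equation}
where arcs with $\bar\alpha\in\{0,1\}$ contribute zero to the last term. If $\psi$ is exact, completeness of the family $\sigma^2\chi^2_{\nu+1}$ gives $\bar\alpha=\alpha$ for almost every $\rho$. Then $\psi'$ agrees with $C_\alpha$ almost everywhere, which proves optimality.

(iii) At the data point, the $u$-derivative of \eqref{eq:convex} has the sign of $\widehat\theta(x)-\theta$. Now $p_x(\theta)=1$ if and only if $x$ minimizes $F$ on its arc, that is, if and only if $\theta=\widehat\theta(x)$. If $\widehat\theta(x)\le\theta\le y$, the derivative is nonpositive at $u=(y-\theta)/\rho\ge0$. By convexity, $F\ge F(x)$ on the half of the arc where $u\le0$, so $p_x(\theta)\ge1/2$. The case $y\le\theta\le\widehat\theta(x)$ is symmetric. \qed

\section{Proofs of Section~\ref{sec:influence}}

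\subsection{Comparison along an arc}

Let $x=x_{\theta,\rho}(\varphi)$ and $x'=x_{\theta,\rho}(\varphi')$, so that $(\theta-y)/s=-\cot\varphi$. By \eqref{eq:influence}, $\nabla F$ is a negative multiple of $(\sin\tilde\beta,\cos\tilde\beta)$, where $\tilde\beta=\arctan I$. The mean value theorem therefore gives
\begin{equation}
 F(x')\ge F(x)\iff\sin(\varphi'+\tilde\beta)\le\sin(\varphi+\tilde\beta),
 \label{eq:chord}
\end{equation}
with $\tilde\beta$ evaluated at some point of the chord $[x,x']$. We have
\[
 \sin(\varphi'+\tilde\beta)-\sin(\varphi+\tilde\beta)=2\sin\Big(\frac{\varphi'-\varphi}2\Big)\cos\Big(\frac{\varphi'+\varphi}2+\tilde\beta\Big).
\]
So the inequality on the right of \eqref{eq:chord} fails exactly when $\varphi'$ lies strictly between $\varphi$ and $\pi-\varphi-2\tilde\beta$. For $\beta\in[0,\pi/2]$ and $\varphi\in[0,\pi]$, it follows that
\[
 q_\beta(\varphi):=\Pr\{\sin(\omega+\beta)\le\sin(\varphi+\beta)\}=1-|1-G(\varphi)-G(\varphi+2\beta)|.
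\]

\begin{lemma}\label{lem:local}
 Suppose that, for every $\varphi'$, the equivalence \eqref{eq:chord} holds with some $\tilde\beta\in(-\pi/2,\pi/2)$ such that $|\tilde\beta-\beta|\le\eps$. Then $|p_x(\theta)-q_\beta(\varphi)|\le4\eps\sup_{(0,\pi)}G'$.
\end{lemma}
\begin{proof}
 The events defining $p_x(\theta)$ and $q_\beta(\varphi)$ can differ only when $|\omega-(\pi-\varphi-2\beta)|\le2\eps$.
\end{proof}

For $\beta<\pi/2$, the continuous function $q_\beta$ increases strictly from $G(2\beta)$ to $1$, and then decreases strictly to $0$. If $\alpha>G(2\beta)$, then $\{q_\beta\ge\alpha\}=[\varphi_1,\pi-\varphi_1-2\beta]$, and $-\cot$ maps this interval onto $J_{\alpha,\beta}$. Consequently, for such $\alpha$ and along any sequence of data points,
\begin{equation}
 \sup_\theta|p_x(\theta)-q_\beta(\varphi)|\to0\quad\Longrightarrow\quad(C_\alpha(x)-y)/s\to J_{\alpha,\beta}.
 \label{eq:haus}
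\end{equation}
It is enough to take the supremum over a window $|\theta-y|\le r$ that contains $C_\alpha(x)$, provided that $r/s\to\infty$.

\subsection{Proof of Theorem~\ref{thm:critical}}

(i) Let $\theta<y-s\cot\varphi_1$, so that $\varphi<\varphi_1$. Since $|\tilde\beta|\le\beta$ in \eqref{eq:chord}, we have $F(x')<F(x)$ whenever $\varphi<\varphi'<\pi-\varphi-2\beta$. Hence $p_x(\theta)\le G(\varphi)+G(\varphi+2\beta)<\alpha$. The other side follows by reflecting the data and the prior.

(ii) Integrating out $\theta$ gives, up to a constant factor,
\[
 F(y,s)=\int_0^\infty w_s(\sigma)h(y,\sigma)\,d\sigma,\qquad w_s(\sigma)=e^{-s^2/(2\sigma^2)-\sigma^2/2},
\]
where, with $Z$ standard normal,
\[
 h(y,\sigma)=e^{-\eta^2\sigma^2/2}\,\E e^{-\eta|y+\sigma Z|}=e^{-\eta y}\Phi(y/\sigma-\eta\sigma)+e^{\eta y}\Phi(-y/\sigma-\eta\sigma).
\]
The first expression gives $|\partial_yh|\le\eta h$, and so $|\partial_yF|\le\eta F$. The second gives $\partial_\sigma h=-2\eta e^{-\eta^2\sigma^2/2}\phi(y/\sigma)<0$. Differentiating the classical identity $\int_0^\infty w_s\,d\sigma=\sqrt{\pi/2}\,e^{-s}$ shows that $\int s\sigma^{-2}w_s\,d\sigma=\int w_s\,d\sigma$. Both $s\sigma^{-2}$ and $h$ decrease in $\sigma$, so Chebyshev's association inequality yields
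\[
 -\partial_sF=\int s\sigma^{-2}h\,w_s\,d\sigma\ge\int h\,w_s\,d\sigma=F.
\]
Thus $|I|\le\eta$.

Next, $e^{\eta y}h(y,\sigma)\le1$, with limit $1$ as $y\to\infty$. Therefore $e^{\eta y}F(y+z,s')\to\sqrt{\pi/2}\,e^{-\eta z-s'}$ for each $(z,s')\in\HH$. Let $\beta=\arctan\eta$. For fixed $s$ and $\varphi\in(0,\pi/2-\beta)$, dominated convergence gives
\[
 p_{(y,s)}(y-s\cot\varphi)\to q_\beta(\varphi)>G(2\beta)\ge\alpha.
\]
The corresponding values of $s\cot\varphi$ fill a half-line, so the volume diverges by Fatou's lemma. The limit $y\to-\infty$ follows by symmetry. \qed

\section{Proofs of Section~\ref{sec:shrinkage}}

\subsection{Preliminary bounds}

By \eqref{eq:F}, $F$ is even in $y$ and homogeneous of degree $-m$. Hence $k_\alpha$ is even in $\theta$ and homogeneous of degree $-m$, and $p_{(y,s)}(vy)=p_{(1,s/|y|)}(v)$. Let
\[
 M_j(t)=\int_0^\infty z^{m-1+j}f(z)e^{-z^2/(2t^2)}dz.
\]
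For $y>0$ we have $F(y,s)=y^{-m}M_0(y/s)$. Since $M_0'(t)=M_2(t)/t^3$, formula \eqref{eq:influence} gives
\begin{equation}
 \iota(t)=\frac{m\,t\,M_0(t)}{M_2(t)}-\frac1t,\qquad t>0.
 \label{eq:iota}
\end{equation}
Boundedness of $f$ makes $P$ locally finite, and $\int|z|^jf(z)\,dz=\int\E|\mu+Z|^jP(d\mu)$. So $f$ and $P$ have the same finite moments of positive order. If $M<\infty$, then $F$ extends continuously to the boundary points $(y,0)$ with $y\ne0$, by $F(y,0)=M|y|^{-m}$.

\begin{lemma}\label{lem:apriori}
 Under Assumption~\ref{ass:scale}, there are finite constants $B$ and $B_\alpha$ such that, on $\HH$,
 \begin{enumerate}
  \item $F(0,1)|x|^{-m}\le F(x)\le Bs^{-m}$ and $F(x)<M|x|^{-m}$;
  \item $|\theta-y|\le B_\alpha|x|$ for all $\theta\in C_\alpha(x)$;
  \item $k_\alpha(\theta,\rho)\le B_\alpha(|\theta|+\rho)^{-m}$, provided that $M<\infty$.
 \end{enumerate}
\end{lemma}
\begin{proof}
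 The bound $Bs^{-m}$ follows from \eqref{eq:F} because $f$ is bounded. For $|x|=1$, symmetry of $P$ gives
 \[
  F(x)=\int_0^\infty\int r^{\nu+1}\phi(r)e^{-\mu^2/2}\cosh(r\mu y)\,P(d\mu)\,dr.
 \]
 This increases strictly in $|y|$, from $F(0,1)$ at $y=0$ to $M$ at $|y|=1$. Homogeneity completes (i).

 On an arc, $F\le B(\rho\sin\omega)^{-m}$, so $k_\alpha(\theta,\rho)$ is at most a constant times $\rho^{-m}$. If $\theta\in C_\alpha(x)$, then $F(0,1)|x|^{-m}\le k_\alpha(\theta,\rho_\theta(x))$. This bounds $\rho_\theta(x)$ by a constant times $|x|$ and proves (ii). The same bound on $k_\alpha$ proves (iii) when $\rho\ge|\theta|/2$. When $\rho<|\theta|/2$, we have $F\le M(|\theta|/2)^{-m}$ on the whole arc.
\end{proof}

By part~(ii), $\vol(C_\alpha(x))/s$ is bounded whenever $|y|/s$ is. So convergence of $(C_\alpha(x)-y)/s$ to a bounded interval as $y/s\to\infty$ implies uniform boundedness.

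\subsection{Proof of Proposition~\ref{prop:minimax}}

Call $\psi$ \emph{equivariant} if $\psi(cx,c\theta)=\psi(x,\theta)$ for all $c>0$. The next lemma is the Hunt--Stein argument \citep[Chapter~8]{Lehmann2005}. We give it in full to check that it preserves the bound on the volume.

\begin{lemma}\label{lem:HS}
 Let $P$ be a probability measure, and let $\psi$ have coverage equal to $1-\alpha$ (respectively, at least $1-\alpha$). There is an equivariant $\tilde\psi$ with the same property and $R(\tilde\psi)\le R(\psi)$. If $\vol(\psi(x))\le Ks$ for all $x$, then $\vol(\tilde\psi(x))\le Ks$ for almost all $x$.
\end{lemma}
\begin{proof}
 Let $\psi_T(x,\theta)=(2T)^{-1}\int_{-T}^T\psi(e^ux,e^u\theta)\,du$. This procedure satisfies the coverage constraint. Its volume at $x$ is the average of $e^{-u}\vol(\psi(e^ux))$, so it satisfies the volume bound and has $R(\psi_T)\le R(\psi)$. A shift of the variable $u$ shows that, for $\theta\ne0$,
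 \[
  \big|\psi_T(x,\theta)-\psi_T(x/|\theta|,\operatorname{sign}\theta)\big|\le\big|\log|\theta|\big|/T.
 \]
 Choose $T_n\to\infty$ such that $\psi_{T_n}(\cdot,\pm1)$ converge weak-$*$ in $L^\infty(\lambda)$. Extend the limits equivariantly to a procedure $\tilde\psi$, using the $t$-test at $\theta=0$. By the display, $\psi_{T_n}(\cdot,\theta)\to\tilde\psi(\cdot,\theta)$ weak-$*$ for every $\theta\neq0$, which preserves coverage. For nonnegative $g\in L^1(\lambda)$, Fatou's lemma in $\theta$ gives
 \[
  \int g\,\vol(\tilde\psi)\,d\lambda\le\liminf_n\int g\,\vol(\psi_{T_n})\,d\lambda.
 \]
 Indicators $g$ of bounded sets give the volume bound. The choice $g=g_1$, where $g_1(x)=f(y)e^{-s^2/2}$ is the marginal density for $\sigma=1$, gives $R(\tilde\psi)\le R(\psi)$, because the integral in \eqref{eq:R} does not depend on $\sigma$ for an equivariant procedure.
\end{proof}

For equivariant $\psi$, write $\theta=\pm r$ and replace $x$ by $rx$. Since $F(x)=\int_0^\infty r^{\nu+1}g_1(rx)\,dr$,
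\begin{equation}
 R(\psi)=\int_\R\int\psi(x,\theta)g_1(x)\,\lambda(dx)\,d\theta=\sum_{\theta=\pm1}\int\psi(x,\theta)F(x)\,\lambda(dx).
 \label{eq:Req}
\end{equation}
Proposition~\ref{prop:minimax} now follows from Lemma~\ref{lem:HS} and Proposition~\ref{prop:basic}(ii). Comparison with the $t$-interval also shows that $R(C_\alpha)<\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:revert}}

\paragraph{Sufficiency.} Since $M=\infty$, for each $y$ the function $F(y,\cdot)$ decreases strictly from $\infty$ to $0$. By the implicit function theorem, $\{F\ge1\}=\{s\le H(y)\}$ for a positive $C^1$ function $H$ with $H'(y)=-\iota(y/H(y))$. Lemma~\ref{lem:apriori}(i) shows that $H$ is bounded. Hence $H'(y)\to0$ as $y\to\infty$. Treating $y'\ge y/2$ and $y'<y/2$ separately, we obtain
\[
 \eps(y):=\sup_{y'\ne y}\frac{|H(y')-H(y)|}{|y'-y|}\le\max\Big\{\sup_{z\ge y/2}|H'(z)|,\ \frac{2\sup H}{y}\Big\}\to0.
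\]
Rescale the data so that $s=H(y)$. Then $y/s\to\infty$ forces $y\to\infty$, because $H$ is positive and continuous. For another point $x'=(y',s')$ on an arc through $x$, write $H(y')=s-(y'-y)\tan\tilde\beta$ with $|\tilde\beta|\le\eps(y)$. Then $F(x')\ge F(x)$ if and only if $s'+y'\tan\tilde\beta\le s+y\tan\tilde\beta$, which is \eqref{eq:chord}. Lemma~\ref{lem:local} with $\beta=0$ and \eqref{eq:haus} give reversion. Uniform boundedness follows from Lemma~\ref{lem:apriori}(ii).

\paragraph{Necessity.} Since $\widehat\theta(x)\in C_\alpha(x)$, reversion gives $\limsup_{t\to\infty}|\iota(t)|\le t_{\nu,1-\alpha/2}/\sqrt\nu$. Letting $\alpha\to1$ shows that $\iota(t)\to0$. A finite moment of order $\nu+1$ is excluded by Theorem~\ref{thm:growth}(i), whose proof below does not use the present theorem. \qed

\subsection{Proof of Theorem~\ref{thm:growth}}

By scaling and symmetry, it suffices to take $x=(1,\eps)$ and let $\eps\to0$.

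(i) Set $p_{(1,0)}=p_\infty$. We have $F(1,\eps)\to M$, and $F$ has an atomless law on every arc. By dominated convergence, $(\eps,v)\mapsto p_{(1,\eps)}(v)$ is continuous on $([0,\infty)\times\R)\setminus\{(0,1)\}$. This proves the locally uniform convergence and the continuity of $p_\infty$.

If $0<v<1$, the arc $x_{v,1-v}$ ends at $(2v-1,0)$. There $F$ tends to $M|2v-1|^{-m}>M$, or to $\infty$ when $v=1/2$ by Lemma~\ref{lem:apriori}(i). Thus $p_\infty(v)>0$. If $v\le0$ or $v>1$, the arc lies in $\{|x'|\ge1\}$, where $F<M$ by the same lemma. Thus $p_\infty(v)=0$.

For $\alpha<\alpha_*$, the set $\{p_\infty>\alpha\}$ is open and nonempty. The sets $C_\alpha(1,\eps)$ with $\eps\le1$ lie in a fixed bounded interval by Lemma~\ref{lem:apriori}(ii). Fatou's lemma and its reverse give the bounds on the volume.

(ii) and (iii). Suppose that $\arctan\iota(t)\to\beta\in[0,\pi/2]$. As $(\eps,v)\to(0,1)$, the arc with center $v$ through $(1,\eps)$ shrinks to the point $(1,0)$. Hence $y'/s'\to\infty$ uniformly on its chords. By \eqref{eq:chord} and Lemma~\ref{lem:local},
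\begin{equation}
 p_{(1,\eps)}(v)-q_\beta(\varphi)\to0\quad\text{as }(\eps,v)\to(0,1),\qquad\text{where }\cot\varphi=(1-v)/\eps.
 \label{eq:corner}
\end{equation}
Letting first $\eps\to0$ and then $v\uparrow1$ gives
\begin{equation}
 \lim_{v\uparrow1}p_\infty(v)=q_\beta(0)=G(2\beta).
 \label{eq:endpoint}
\end{equation}
So $\alpha_*\ge G(2\beta)$, and $\alpha_*=1$ if $\beta=\pi/2$. If the moment of order $m=\nu+2$ is finite, then
\[
 \frac{M_2(t)}t=\int_0^\infty z^mf(z)\,\frac zt\,e^{-z^2/(2t^2)}dz\to0
\]
by dominated convergence, and $\iota(t)\to\infty$ by \eqref{eq:iota}. This proves (ii).

Now let $\beta<\pi/2$ and fix $v\in(0,1)$. The $\varphi$-derivative of $F(x_{v,1-v}(\varphi))$ has the sign of $-\cos(\varphi+\arctan I)$. As $\varphi\to0$, we have $\arctan I\to\beta$ and $F\to M$. Hence $F<M$ for small $\varphi$, and $p_\infty(v)<1$. By \eqref{eq:endpoint}, the restriction of $p_\infty$ to $[0,1)$ extends to a continuous function on $[0,1]$ with all values below $1$. Therefore $\alpha_*<1$.

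Finally, let $\alpha>\alpha_*$. Part~(i) and Lemma~\ref{lem:apriori}(ii) show that $C_\alpha(1,\eps)\subseteq[1-r_\eps,1+r_\eps]$ for some $r_\eps\to0$, and we may take $r_\eps\ge\sqrt\eps$. The convergence \eqref{eq:corner} is uniform on this window, so \eqref{eq:haus} applies. Uniform boundedness follows from Lemma~\ref{lem:apriori}(ii). \qed

\subsection{Proof of Proposition~\ref{prop:hyper}}

Here $F(y,s)=\int\sigma^{-m}f(y/\sigma)e^{-s^2/(2\sigma^2)}Q(d\sigma)$, which is finite on $\HH$. Let $F_0(y)\in(0,\infty]$ be its increasing limit as $s\downarrow0$. Tonelli's theorem gives $\int_0^\infty y^{m-1}F_0(y)\,dy=M<\infty$, so $F_0$ is not constant. Choose $y_0$ and $y_1$ with $F_0(y_0)<F_0(y_1)$.

By continuity, and by monotonicity in $s$, the open set $O=\{F>F_0(y_0)\}$ contains all points of $\HH$ near $(y_1,0)$. It therefore meets the arc joining $(y_0,0)$ to $(y_1,0)$. It follows that, for some $\alpha_0>0$, all small $s$, and all $\theta$ in a fixed neighborhood of $(y_0+y_1)/2$, the arc with center $\theta$ through $(y_0,s)$ gives $O$ probability at least $\alpha_0$. Since $F(y_0,s)\le F_0(y_0)$, this neighborhood lies in $C_\alpha(y_0,s)$ for $\alpha\le\alpha_0$. Hence $\vol(C_\alpha(y_0,s))/s\to\infty$ as $s\to0$. \qed

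\subsection{Proof of Corollary~\ref{cor:table}}

If $\kappa>0$ or $\delta>m+1$, the moment of order $m$ is finite, and Theorem~\ref{thm:growth}(i)--(ii) gives the last row. Let $\kappa=0$ and $\delta\le m+1$. The function $z^\delta f(z)$ is bounded on $(0,\infty)$, so dominated convergence gives
\[
 M_j(t)\sim\gamma\,t^{m+j-\delta}\int_0^\infty z^{m-1+j-\delta}e^{-z^2/2}dz\qquad\text{whenever }\delta<m+j.
\]
This always applies to $j=2$. Also, $M_0(t)\sim\gamma\log t$ if $\delta=m$, and $M_0(t)\to M<\infty$ if $\delta>m$. By \eqref{eq:iota}, $\iota(t)$ is $O(1/t)$ for $\delta<m$, $O(t^{-1}\log t)$ for $\delta=m$, and $O(t^{\delta-m-1})$ for $m<\delta<m+1$. For $\delta=m+1$, it converges to $mM/(\gamma\sqrt{\pi/2})$. Since $M=\infty$ exactly when $\delta\le m$, Theorems~\ref{thm:revert} and~\ref{thm:growth} give the first three rows. \qed

\subsection{Details of Examples~\ref{ex:bp} and~\ref{ex:laplace}}

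\paragraph{Example~\ref{ex:bp}.} Here $\delta=9/2$ lies between $\nu+2=4$ and $\nu+3=5$, so the influence vanishes. The marginal $f(z)$ is proportional to $\E e^{-Wz^2/2}$ with $W\sim\mathrm{Beta}(9/4,1/2)$. By \eqref{eq:F}, there is $c>0$ such that
\[
 F(x)=c\,\E(s^2+Wy^2)^{-2}\ge c|x|^{-4},\qquad M=c\,\E W^{-2}=c\,\frac{(7/4)(3/4)}{(5/4)(1/4)}=\frac{21c}5.
\]
Thus $F\ge M$ whenever $|x|^2\le\sqrt{5/21}$. For $\nu=2$, $\cos\omega$ is uniform on $(-1,1)$. Hence, for $0<v<1$, $|x_{v,1-v}(\omega)|^2$ is uniform on $((1-2v)^2,1)$, and
\[
 p_\infty(v)\ge\frac{\sqrt{5/21}-(1-2v)^2}{1-(1-2v)^2}.
\]
The right side equals $\sqrt{5/21}$ at $v=1/2$ and exceeds $0.07$ on $[1/6,5/6]$. The locally uniform convergence in Theorem~\ref{thm:growth}(i) gives the claim.

\paragraph{Example~\ref{ex:laplace}.} The Laplace marginal satisfies $f=\phi+f''/\kappa^2$. Multiplying by $z^{m+1}$ and integrating by parts gives
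\[
 \int_0^\infty z^{m+1}f\,dz=m\int_0^\infty z^{m-1}\phi\,dz+\frac{m(m+1)}{\kappa^2}M\le mM\Big(1+\frac{m+1}{\kappa^2}\Big),
\]
where we used $\E|Z|^{m-1}\le\E|\mu+Z|^{m-1}$. The weight $e^{-z^2/(2t^2)}$ is decreasing, so Chebyshev's association inequality gives $M_2(t)/M_0(t)\le M^{-1}\int_0^\infty z^{m+1}f\,dz$. By \eqref{eq:iota}, $\iota(t)\ge\kappa^2t/(\kappa^2+m+1)-1/t$. Proposition~\ref{prop:basic}(iii) completes the proof.

\section{Proof of Theorem~\ref{thm:cost}}

Let $h\ge0$ satisfy $h(cx,c\theta)=c^{-m}h(x,\theta)$ for $c>0$. The substitution $x=(\pm1,\eps)/|v|$, $\theta=\operatorname{sign}v$, has $\lambda(dx)=c_\nu|v|^{-m}\eps^{\nu-1}dv\,d\eps$. Therefore
\begin{equation}
 \sum_{\theta=\pm1}\int h(x,\theta)\,\lambda(dx)=c_\nu\sum_{y=\pm1}\int_0^\infty\eps^{\nu-1}\int_\R h((y,\eps),v)\,dv\,d\eps.
 \label{eq:section}
\end{equation}
For an exact equivariant $\psi$, \eqref{eq:NP} and \eqref{eq:Req} show that the excess risk $R(\psi)-R(C_\alpha)$ equals either side of \eqref{eq:section} with
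\begin{equation}
 h=\big|\psi-\mathbf 1\{F\le k_\alpha\}\big|\,|k_\alpha-F|.
 \label{eq:h}
\end{equation}
Define
\[
 D_\eps(v)=k_\alpha\Big(v,\sqrt{(1-v)^2+\eps^2}\Big)-F(1,\eps).
\]
For $v\ne1$, $D_\eps(v)\to D_0(v)=k_\alpha(v,|1-v|)-M$ as $\eps\to0$. Lemma~\ref{lem:apriori}(iii) gives $D_\eps\le B_\alpha$. Moreover, $D_0(v)>0$ if and only if $p_\infty(v)>\alpha$, which requires $v\in(0,1)$. So $N(z)=\vol\{D_0>z\}$ for $z\ge0$. It follows that $\Lambda_\alpha$ is finite, and positive exactly when $\alpha<\alpha_*$. We also record that
\begin{equation}
 \Lambda_\alpha=2c_\nu\int_0^\infty\int_0^\infty w^{\nu-1}(N(z)-w)_+\,dz\,dw.
 \label{eq:Lambda}
\end{equation}

\subsection{Lower bound in part (i)}

By Lemma~\ref{lem:HS}, we may assume that $\psi$ is equivariant, with volume at most $K\eps$ at $x=(\pm1,\eps)$ for almost every $\eps$. Let $N_\eps(z)=\vol\{D_\eps>z\}$. Then
\[
 \int\{1-\psi((1,\eps),v)\}D_\eps(v)_+\,dv=\int_0^\infty\int_{\{D_\eps>z\}}(1-\psi)\,dv\,dz\ge\int_0^\infty(N_\eps(z)-K\eps)_+\,dz.
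\]
By symmetry, the same bound holds for $y=-1$. Substituting $\eps=w/K$ in \eqref{eq:section}, we obtain
\[
 K^\nu\{R_\alpha(K)-R(C_\alpha)\}\ge2c_\nu\int_0^\infty\int_0^\infty w^{\nu-1}(N_{w/K}(z)-w)_+\,dz\,dw.
\]
Fatou's lemma gives $\liminf_{\eps\to0}N_\eps(z)\ge N(z)$. A second application, together with \eqref{eq:Lambda}, shows that the lower limit of the right side is at least $\Lambda_\alpha$.

\subsection{Upper bound in part (i)}

\paragraph{Construction.} Order the points of $\{D_0>0\}$ by decreasing $D_0$, breaking ties by increasing $v$. Let $E(w)$ be the set of points whose predecessors have total measure at most $w$. Then
\begin{equation}
 \vol(E(w))\le w,\qquad\int_{\R\setminus E(w)}D_0(v)_+\,dv=\int_0^\infty(N(z)-w)_+\,dz.
 \label{eq:E}
\end{equation}
Fix $\xi>0$. Call a pair $(x,\theta)$ \emph{allowed} if $|\theta-y|\le\xi Ks$, or if $y\ne0$ and $\theta/y\in E(Ks/|y|)$. For each $x$, the allowed values of $\theta$ have volume at most $(1+2\xi)Ks$. On each arc, the points that are not allowed have probability at most
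\[
 \zeta_K=\Pr(|\cot\omega|>\xi K)=O(K^{-\nu}).
\]
Take $K$ so large that $\zeta_K\le\alpha/2$. On each arc, accept the allowed points with $F\le k$, where $k$ is the smallest threshold that gives acceptance probability $1-\alpha$. Such a threshold exists because $F$ has an atomless law, and it satisfies $k_\alpha\le k\le k_{\alpha-\zeta_K}$. This procedure is exact and equivariant, and its volume is at most $(1+2\xi)Ks$. We split its excess risk, given by \eqref{eq:h}, between the points added to $C_\alpha$ and those removed from it.

\paragraph{Added points.} These satisfy $k_\alpha<F\le k_{\alpha-\zeta_K}$, an event of probability $\zeta_K$ on each arc. By the left side of \eqref{eq:section}, their contribution is at most a constant times
\[
 \zeta_K\int_0^\infty\rho^\nu\{k_{\alpha-\zeta_K}(1,\rho)-k_\alpha(1,\rho)\}\,d\rho.
\]
The integrand tends to zero. By Lemma~\ref{lem:apriori}(iii), it is dominated by the integrable function $B_{\alpha/2}\rho^\nu(1+\rho)^{-\nu-2}$. The contribution is therefore $o(K^{-\nu})$.

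\paragraph{Removed points.} These satisfy $F\le k_\alpha$ and are not allowed. By the right side of \eqref{eq:section}, $K^\nu$ times their contribution equals
\[
 2c_\nu\int_0^\infty w^{\nu-1}\int_\R\mathbf 1\{v\notin E(w),\ |v-1|>\xi w\}\,D_{w/K}(v)_+\,dv\,dw.
\]
Where the integrand is positive, Lemma~\ref{lem:apriori}(ii) gives $\xi w<|v-1|\le B_\alpha(1+w/K)$. For $K\ge2B_\alpha/\xi$, this forces $w\le2B_\alpha/\xi$ and $|v-1|\le2B_\alpha$. Since $D_\eps\le B_\alpha$, dominated convergence applies. By \eqref{eq:E} and \eqref{eq:Lambda}, the limit is at most $\Lambda_\alpha$.

Combining the two contributions and rescaling $K$ gives
\[
 \limsup_{K\to\infty}K^\nu\{R_\alpha(K)-R(C_\alpha)\}\le(1+2\xi)^\nu\Lambda_\alpha.
\]
Letting $\xi\to0$ completes the proof of part~(i).

\subsection{Proof of part (ii)}

Let $\psi$ have coverage at least $1-\alpha$ and volume at most $Ks$. By Lemma~\ref{lem:HS}, we may take it to be equivariant, with the volume bound holding almost everywhere. The procedure $\psi'$ in \eqref{eq:NP} is equivariant and has the same coverage function, so $R(\psi')\ge R^\ge_\alpha(\infty)$. It suffices to bound $R(\psi)-R(\psi')$ from below. The positive constants $b_1,b_2,b_3,\eps_0$ below do not depend on $\psi$ or $K$.

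Fix $\alpha'\in(\alpha,1)$. By Theorem~\ref{thm:growth}(ii) and \eqref{eq:endpoint}, $p_\infty(v)\to1$ as $v\uparrow1$. Rescaling with $v=1/(1+\rho)$, we find $r_2>0$ such that
\begin{equation}
 k_{\alpha'}(1,\rho)>F(1+\rho,0)\qquad\text{for }0<\rho\le r_2.
 \label{eq:gap}
\end{equation}
Choose $\sigma$, and then $r_1>0$, so small that under $(\theta,\sigma)=(1,\sigma)$ the radius falls outside $[r_1,r_2]$ with probability at most $(1-\alpha/\alpha')/2$. Under the same law, the conditional rejection probability $\bar\alpha(1,\rho)$ has mean at most $\alpha$. By Markov's inequality, the set
\[
 L=\{\rho\in[r_1,r_2]:\bar\alpha(1,\rho)\le\alpha'\}
\]
has probability at least $(1-\alpha/\alpha')/2$. The radius has a bounded density, so $\vol(L)\ge b_1$.

The point $x=(1,\eps)/v$ has radius $\varrho_\eps(v)=\sqrt{(1-v)^2+\eps^2}/v$ about $\theta=1$. For $\eps<r_1$, the set $V_\eps=\{v\in(0,1):\varrho_\eps(v)\in L\}$ is mapped onto $L$ by $\varrho_\eps$. It lies in $[1/(1+r_2),1)$, where $\varrho_\eps$ is Lipschitz uniformly in $\eps<r_1$. Hence $\vol(V_\eps)\ge b_2$.

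For $v\in V_\eps$, the point $x$ is within $2(1+r_2)\eps$ of $(1+\varrho_\eps(v),0)$. By \eqref{eq:gap}, continuity and compactness of $[r_1,r_2]$,
\[
 k_{\alpha'}(1,\varrho_\eps(v))-F(x)\ge b_3\qquad\text{for all }v\in V_\eps\text{ and }\eps\le\eps_0.
\]
On arcs with center $1$ and radius in $L$, the last integrand of \eqref{eq:NP} is almost everywhere at least $(1-\psi)(k_{\alpha'}-F)_+$. Using \eqref{eq:Req}, \eqref{eq:section} and $v^{-m}\ge1$, we conclude that
\[
 R(\psi)-R(\psi')\ge c_\nu b_3\int_0^{\eps_0}\eps^{\nu-1}(b_2-K\eps)_+\,d\eps=\frac{c_\nu b_3b_2^{\nu+1}}{\nu(\nu+1)}\,K^{-\nu}
\]
for all $K\ge b_2/\eps_0$. \qed

\end{document}
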